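# The Competitive Ratio of On-Line Sequential Bin Packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the sequential bin packing problem of György, Lugosi, and Ottucsák. One bin is open at a time, the decision to close it precedes the arrival of the next item, and the loss is the wasted space plus the size of the items that did not fit. The problem has been studied through regret with respect to a class of experts, because the off-line optimum is in general out of reach. We show that the only obstacle is the presence of arbitrarily small items. If the sizes lie in $[a,b]$, the best competitive ratio of a randomized algorithm against the off-line optimum is $(2+o(1))b/a$ whenever $b/a$ is large compared with $\ln^2(2/b)$. For $b\ge 3a$, the best deterministic ratio is of order $1/a$. With just the two sizes $1/B$ and $2/B$, the ratio is, up to constant factors, that of metrical task systems on a cycle of $B$ points. Finally, for $b\le 1/2$, competing with the best constant-threshold strategy is asymptotically as hard as competing with the off-line optimum.

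**Keywords:** bin packing, competitive analysis, metrical task systems, prediction with expert advice

## 1. Introduction

On-line algorithms for the classical bin packing problem are judged by their *competitive ratio*, the worst-case ratio of their cost to that of an optimal off-line packing. When the cost is the number of bins, a constant ratio is easy to obtain. Next Fit, which keeps one bin open and replaces it when the current item does not fit, has ratio 2, see Johnson (1974).

György et al. (2010) introduced the more demanding *sequential* problem. Here the algorithm must decide whether to replace its only open bin before it learns the size of the next item. It pays for the free space in every closed bin and for every item that fails to fit. They observe that in general no on-line algorithm has a loss comparable to the off-line optimum, and they turn to the framework of prediction with expert advice. On $n$ items they obtain regret $O(n^{2/3}\ln^{1/3}N)$ with respect to any $N$ experts. They also study *constant-threshold* experts, which close the bin when the free space drops below a fixed level.

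In this paper we return to the off-line optimum and ask how far from it an on-line algorithm must be when the items cannot be arbitrarily small. This is the usual situation: packages have a smallest size, and a frame consists of finitely many bytes. To our knowledge the question has not been considered before.

Suppose that the sizes lie in $[a,b]$ with $b\ge 3a$. Our main result is that the best ratio of a randomized algorithm is
$$(2+o(1))\,\frac ba \qquad\text{whenever}\qquad \frac{b/a}{\ln^2(2/b)}\to\infty ,$$
in particular for fixed $b$ and $a\to0$. No additive term growing with $n$ is needed. The best deterministic ratio is $\Theta(1/a)$, whatever the value of $b$. When $b/a$ is bounded, the randomized ratio has the same order as that of metrical task systems on a cycle of about $1/a$ points, which is polylogarithmic in $1/a$. Thus randomization gains at most a constant factor when large items are present, and it gains exponentially when all items are of comparable small size.

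For $b\le1/2$ the leading term $2b/a$ survives two natural relaxations. It is unchanged if the algorithm sees each item before deciding. It is also unchanged if the off-line optimum is replaced by the best constant-threshold expert. György et al. (2010, Theorem 5) prove a linear regret bound from below against these experts for algorithms that follow one expert on each of a number of time segments, and they leave arbitrary algorithms open. Our bound applies to all algorithms and identifies the factor by which they must fall behind.

The starting point is that a packing can be viewed as the motion of a point on a circle, with loss equal to the distance traveled. The main difficulty is that the optimum can move in either direction in steps of size $a$, while an on-line algorithm that is out of place by one such step may pay nearly $2b$. To get the right constant, the algorithm may make only about one expensive mistake per step of the optimum, although many cheap trajectories may be consistent with the past.

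In related work, Borodin et al. (1992) introduced metrical task systems and found their deterministic ratio. For randomized algorithms we use the upper bound of Coester and Lee (2019) and the lower bound of Bubeck et al. (2023). These upper bounds do not apply directly, since our state space is infinite, the algorithm acts before it sees the task, and it cannot choose its state freely. We use them only at distances larger than $b$. Treating local algorithms as the states of a coarser task system is an idea from Bartal et al. (1997) and Seiden (1999), and the connection between task systems and expert advice was developed by Blum and Burch (2000). We also mention Perez-Salazar et al. (2022), where sizes are likewise revealed after packing. There the sizes are random, many bins may be open, and the benchmark is the best policy that knows the distributions.

The following example shows where the factor $2b/a$ comes from.

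**Example 1** *Let the items be $\langle 1,\,0.1,\,1,\,1\rangle$. The optimum keeps its first, full bin open for one more round, and loses only $0.1$. An algorithm that puts the second item in a new bin, and then waits for that bin to fill, loses the third item. It must then waste $0.9$ or lose the fourth item. Its loss is at least $19$ times the optimum.*

Section 2 gives the definitions and Section 3 the geometric description. Deterministic and randomized algorithms are constructed in Sections 4 and 5. Section 6 contains the matching lower bounds, and Section 7 treats constant-threshold experts.

## 2. Setup

Following György et al. (2010), we call an on-line algorithm a *forecaster*. Its *state* $s\in[0,1]$ is the free space in the open bin, initially $1$. In round $t=1,2,\dots$ it first decides whether to close the bin. Closing costs $s$ and resets the state to $1$. Then the item $x_t$ is revealed. If $x_t$ is at most the current state, the item is packed and the state decreases by $x_t$. Otherwise the item is lost, at cost $x_t$.

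We write $\widehat L_n$ for the cumulative loss of the forecaster after $n$ rounds, and $L_n^*$ for the least loss of any sequence of $n$ decisions. The forecaster may randomize, and the items are fixed in advance.

For a set $\mathcal X\subset(0,1]$ of sizes, the *competitive ratio* $\rho(\mathcal X)$ is the infimum of all $c\ge1$ for which there are a forecaster and a constant $C$ such that
$$\mathbb E\widehat L_n\le cL_n^*+C\qquad\text{for all } n \text{ and all } x_1,\dots,x_n\in\mathcal X .$$
We consider three variants. In $\rho_{\rm det}$ the forecaster is deterministic. In $\rho_{\rm vis}$ the item $x_t$ is visible before the decision of round $t$. In $\rho_{\rm thr}$ we replace $L_n^*$ by $\min_{p\in(0,1]}L_{p,n}$, where $L_{p,n}$ is the loss of the expert that closes exactly when its state is below $p$. Clearly,
$$\max\{\rho_{\rm vis},\rho_{\rm thr}\}\le\rho\le\rho_{\rm det}.$$
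Throughout, $0<a\le b\le1$ and
$$r=b/a,\qquad \Lambda=\ln(2/b).$$
In Sections 3–5 all items lie in $[a,b]$. The constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

In a *metrical task system* on a finite metric space, an algorithm receives nonnegative cost functions $c_1,c_2,\dots$. After seeing $c_t$ it chooses a point $J_t$. It pays the *service cost* $c_t(J_t)$ and the *movement cost* $\operatorname{dist}(J_{t-1},J_t)$. Let OPT be the least total cost of an off-line schedule. We use three results, each valid for every metric space with $K\ge2$ points.

- **(T1)** The deterministic competitive ratio is $2K-1$ (Borodin et al., 1992).
- **(T2)** The randomized competitive ratio is $\Omega(\ln K)$ (Bubeck et al., 2023).
- **(T3)** Some randomized algorithm has expected service cost at most $\mathrm{OPT}+C$ and expected movement cost at most $O(\ln^2K)\,\mathrm{OPT}+C$, where $C$ does not depend on the cost functions (Coester and Lee, 2019, Corollary 1.4).

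Let $\mu(K)$ be the randomized ratio for $K$ equally spaced points on a circle, with $\mu(1)=1$. For $K\le K'$ we have $\mu(K)=O(\mu(K'))$. Indeed, $j/K\mapsto\lfloor jK'/K\rfloor/K'$ is an embedding of bounded distortion, and passing to a subspace does not increase the ratio.

## 3. Packing on a Circle

Lay the items end to end on the real line, and put $X_t=x_1+\dots+x_t$. Define
$$A_t=(X_{t-1},X_t)+\mathbb Z,\qquad N_t(\theta)=\max\{y\le\theta:\ y\notin A_t\}.$$
Thus $A_t$ is the open arc that item $t$ covers on the circle $\mathbb R/\mathbb Z$.

The *phase* $z_t$ of a sequence of decisions is the total size of its lost items minus its total wasted space, after $t$ rounds. Let $s_t$ be its state at that time. The phase of a fixed optimal sequence is denoted by $z_t^*$.

**Lemma 1** *For every sequence of decisions, $z_t\equiv X_t+s_t \pmod 1$, and the loss in round $t$ is $|z_t-z_{t-1}|$. If item $t$ is lost, then $z_t=z_{t-1}+x_t$. Otherwise $z_t\le z_{t-1}$ and $z_t\notin A_t$, so that $z_{t-1}\le\theta$ implies $z_t\le N_t(\theta)$.*

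**Proof** Packing an item leaves $X+s$ unchanged, losing it adds $x_t$, and closing adds $1-s\equiv-s$. No item is lost in a round in which the bin is closed. If item $t$ is packed, then $0\le s_t\le1-x_t$. Hence $X_t+s_t$ lies in $[X_t,X_{t-1}+1]$, which is disjoint from $A_t$. ■

The lemma remains true if a fixed integer is added to all phases.

It will be convenient to let a forecaster move at will. A *relaxed forecaster* treats items as before, but between rounds it may perform any finite number of the following operations:

- close the bin, at cost $s$;
- *shift left* by $y\in[0,s]$, replacing $s$ by $s-y$, at cost $y$;
- *shift right* by $y\in[0,1]$, replacing $s$ by $s+y$ or by $s+y-1$, at cost $y+2b$.

The new state must lie in $[0,1]$. A right shift of the second kind is said to *wrap*.

The next lemma shows that these operations give no extra power. It refines the synchronization lemma of György et al. (2010, Lemma 2), which allows an extra loss of up to 2 for a change of state.

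**Lemma 2** *For every relaxed forecaster there is an ordinary forecaster, using the same randomization, whose cumulative loss never exceeds the cumulative cost of the relaxed one by more than 1.*

**Proof** The ordinary forecaster simulates the relaxed one and keeps a counter, initially zero, which is increased at every wrapping shift. When the relaxed forecaster closes a bin and the counter is positive, the counter is decreased. When it closes a bin and the counter is zero, the ordinary forecaster closes too, and a *period* ends. (Closing an empty bin is omitted, which only reduces the loss.) Both forecasters begin each period in state 1.

Consider a completed period with items of total size $T$. Let $P$ and $P'$ be the amounts packed by the ordinary and the relaxed forecaster, respectively. Let $Y_-$ and $Y_+$ be the total left and right shifts, and let $k$ be the number of right shifts. The number of relaxed closings exceeds the number of wraps by one. Adding up the changes of state therefore shows that the relaxed forecaster wastes
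$$1-P'-Y_-+Y_+\ \ge\ 0 .$$
So its cost is $T+1-2P'+2Y_++2bk$, while the ordinary loss is at most $T+1-2P$. It suffices to show that
$$P'\le P+Y_++bk .$$

Suppose that $k\ge1$. If $P=T$ there is nothing to prove. Otherwise the ordinary forecaster has lost an item, so $P>1-b$, whereas $P'\le1+Y_+$.

Suppose that $k=0$. If the two forecasters pack the same items, then $P=P'$. Otherwise consider the first item they treat differently. Until then the relaxed state is at most the ordinary one, so only the ordinary forecaster packs this item. The item is larger than all the space that the relaxed forecaster has left in this period. Hence $P'\le P$.

In the last, incomplete period there are no more closings than wraps, so again $P'\le1+Y_+$. The ordinary loss there is at most $T\le(T-P')+Y_++1$. ■

From now on we construct relaxed forecasters. The *position* of such a forecaster after round $t$ is a real number congruent to $X_t+s$ modulo 1. By combining left shifts with closings of full bins, it can move left by any $y\ge0$ at cost $y$. It can move right by $y$ at cost at most $y+2b$. It can also take over the exact state of another forecaster at circular distance $y$, at cost at most $y+2b$.

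We say that the forecaster takes a *step* in round $t$ if it closes the bin exactly when the free space is less than $a$, and then receives the item. The step is a *miss* if the item is lost. A step from position $\theta$ has one of two outcomes.

- **(S1)** If there is no miss, the new position is $N_t(\theta)>\theta-a$, and the cost is $\theta-N_t(\theta)$.
- **(S2)** If there is a miss, the new position is $\theta+x_t$, and the cost is $x_t$. In this case $N_t(\theta)\le\theta-a$, and $\theta\in(N_t(\theta),N_t(\theta)+x_t)\subset A_t$.

## 4. Deterministic Forecasters

The forecaster of this section sweeps leftward around the circle and stops only where the optimum could be at nearly minimal cost. It maintains a 1-periodic, 1-Lipschitz function $\psi$, which is a lower estimate of the work function in the sense of Borodin et al. (1992). The point is that a miss on a large item, if it occurs near a minimum of $\psi$, raises $\psi$ on a long interval. The algorithm is given in Figure 1.

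> **SWEEPING FORECASTER**
>
> **Parameters:** an odd integer $Q\in[16/a,32/a]$, and the points $\gamma_k=-64k/Q$.
>
> **Initialization:** $\psi\equiv0$, position $0$.
>
> For $k=1,2,\dots$, let $\gamma=\gamma_k$ and $m=\min\psi$. If $\psi(\gamma)>m+a/8$, skip $k$. Otherwise run the following *stage*.
>
> (a) Move left to $\gamma+a/2$.
>
> (b) Take one step per round, up to and including the first round $t$ whose starting position $\theta$ satisfies $N_t(\theta)\le\gamma-a/2$.
>
> (c) Let $I=(\gamma-a/2,\gamma+a/2)$. If round $t$ was a miss, move back left to $\theta$, and add the interval $(N_t(\theta),N_t(\theta)+x_t)$ to $I$.
>
> (d) Replace $\psi$ by $\max\{\psi,m+\tau\}$, where $\tau(y)=\max_{i\in\mathbb Z}\operatorname{dist}(y+i,\mathbb R\setminus I)$.

Figure 1: A deterministic relaxed forecaster.

Every step of a stage starts in $(\gamma-a/2,\gamma+a/2]$. By (S2), a miss ends the stage, and $I$ is an interval. The stage ends at a position larger than $\gamma_k-3a/2\ge\gamma_{k+1}+a/2$, so the move in (a) is indeed always to the left.

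**Theorem 3** *There is a deterministic forecaster such that, for all sequences of items in $[a,1]$,*
$$\widehat L_n\le\frac{1152}{a}L_n^*+O(1/a).$$

**Proof** We first show that, whenever a stage ends at a time $t\le n$, the value $\psi(z_t^*)$ is at most the loss of the optimal sequence in the first $t$ rounds. Let $\ell$ be its loss during the stage. By induction and the Lipschitz property, it suffices to prove that $\tau(z_t^*)\le\ell$. We may assume that $\tau(z_t^*)>0$. After adding an integer to the optimal phases, we may also assume that the maximum defining $\tau(z_t^*)$ is attained at $i=0$.

If $z_t^*$ lies in the interval added in (c), then the optimum loses item $t$ by Lemma 1. Hence $\ell\ge x_t>z_t^*-N_t(\theta)\ge\tau(z_t^*)$.

Otherwise $z_t^*\in(\gamma-a/2,\gamma+a/2)$, and $\gamma+a/2$ is the right end of $I$. Thus $\tau(z_t^*)\le\gamma+a/2-z_t^*<a$. If the optimum loses an item during the stage, then $\ell\ge a$. If it does not, it began the stage to the right of $\gamma+a/2$, since otherwise Lemma 1 and (S1) would give $z_t^*\le N_t(\theta)\le\gamma-a/2$. Then $\ell\ge\gamma+a/2-z_t^*$. This proves the claim. In particular, up to time $n$,
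$$\min\psi\le L_n^*,\qquad \int_0^1\psi\le L_n^*+\frac12 .\tag{1}$$

Next we bound the cost of the misses. Let $e\ge e'\ge a/2$ be the distances from $\gamma$ to the two ends of $I$. Consider the point at distance $y\le e/4$ from $\gamma$ in the direction of the farther end. Before (d), the value of $\psi$ there is at most $m+a/8+y$. After (d), it is at least
$$m+\min\{e'+y,\ e-y\}\ge m+y+a/4 .$$
Since $e/4<1$, the integral in (1) grows by at least $ae/32\ge a|I|/64$. A miss together with the return to $\theta$ costs $2x_t\le2|I|$. By (1), these costs add up to at most $128(L_n^*+1/2)/a$.

The remaining cost is the net distance traveled to the left. We claim that any $Q$ consecutive indices $k$ raise $\min\psi$ by at least $a/16$. Let $m$ be the minimum before these indices, and suppose that afterwards $\psi(y)<m+a/16$ for some $y$. As $Q$ is odd, the corresponding points $\gamma_k$ run through all multiples of $1/Q$ modulo 1. One of them, say $\gamma$, is within $a/32$ of $y$ on the circle. Since $\psi$ never decreases, $\psi(\gamma)<m+a/8$ throughout, so $\gamma$ was not skipped. But after its stage $\psi(\gamma)\ge m+a/2$, a contradiction.

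The claim shows that the algorithm never skips forever. Together with (1), it bounds the net distance by $64\cdot16L_n^*/a+O(1)$. Lemma 2 completes the proof. ■

Since the forecaster is deterministic, the bound also holds when the items are chosen in response to its decisions.

## 5. Randomized Forecasters

The construction has three levels. A *tracker* follows the optimum from a known starting point, for as long as the optimum stays within a small budget. A *local forecaster* learns the starting point within an arc of length $2b$. Finally, a task system algorithm chooses the arc. The budget is
$$H=ha,\qquad h=\lceil2r^{2/5}\rceil,$$
so that $2a\le H\le3b$.

Fix a starting time $t_0$ and an *anchor* $\alpha\in\mathbb R$. A *walk* up to time $t$ is a pair of nondecreasing sequences $(d_u,w_u)_{t_0\le u\le t}$ with $d_{t_0}=0\le w_{t_0}$ and $d_t+w_t\le H$, such that for every $u>t_0$
$$\text{either}\quad d_u=d_{u-1}+x_u,\qquad\text{or}\quad d_u=d_{u-1}\ \text{ and }\ \alpha+d_u-w_u\notin A_u .$$
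Its position at time $u$ is $\alpha+d_u-w_u$. One should think of $d$ as the lost size and of $w$ as the wasted space.

The anchor is *alive* at time $t$ if there is a walk up to time $t$. In that case let $D_t$ be the least value of $d_t$, and $W_t$ the least value of $w_t$, over all such walks. The minima exist by compactness, and they may be attained by different walks. They depend only on the items seen so far, they are nondecreasing in $t$, they vanish at $t_0$, and
$$D_t+W_t\le H.\tag{2}$$

The tracker is shown in Figure 2. Its corrections to the right will be charged to the growth of $D_t$, and its other expensive mistakes to the growth of $W_t$.

> **TRACKER**
>
> **Parameters:** starting time $t_0$ and anchor $\alpha$.
>
> **Initialization:** draw $\xi$ uniformly from $[0,a)$, and start at $\theta_{t_0}=\alpha+\xi$. Let $q_t$ denote the least element of $\xi+a\mathbb Z$ that is at least $D_t$.
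>
> For each round $t>t_0$,
>
> (a) Take a step from $\theta_{t-1}$. If the anchor is not alive at time $t$, stop.
>
> (b) If $q_t>q_{t-1}$ (a *reset*), let $\theta_t=\alpha+q_t-W_t$. Otherwise let $\theta_t=\min\{N_t(\theta_{t-1}),\ \alpha+q_t-W_t\}$.
>
> (c) Move to $\theta_t$.

Figure 2: Following the optimum from a known starting point.

**Lemma 4** *The tracker pays at most $\beta=17b$ in any round, and its position stays within $O(b)$ of $\alpha$. If the anchor is alive at time $t$, the expected cost of rounds $t_0+1,\dots,t$ is at most*
$$G=2rH+O(h^2H).$$

**Proof** While the anchor is alive, the following two properties hold.

(i) $\theta_u\le\alpha+q_u-W_u$.

(ii) Every walk up to time $u$ with $d_u\le q_u$ has position at most $\theta_u$.

Property (i) is immediate, and so is (ii) at time $t_0$ and at resets. Suppose that $q_u=q_{u-1}$, and take a walk with $d_u\le q_u$. Since $d_{u-1}\ge D_{u-1}>q_u-a$ and $x_u\ge a$, we must have $d_u=d_{u-1}$. By induction, its position at time $u$ is at most $\theta_{u-1}$. It also lies outside $A_u$, so it is at most $N_u(\theta_{u-1})$. It is clearly at most $\alpha+q_u-W_u$, and (ii) follows.

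Applying (ii) to a walk that attains $D_u$, and using (i), we get
$$\alpha-H\le\theta_u\le\alpha+H+a.\tag{3}$$
In particular, any two of the $\theta_u$ are within $3H$ of each other.

A reset round costs at most $2b+5H$. Without a miss this follows from (S1). After a miss the tracker has paid $x_u$ and stands at $\theta_{u-1}+x_u$. If it then moves left, the total is $2x_u+\theta_{u-1}-\theta_u$. If it moves right, the total is at most $2b+\theta_u-\theta_{u-1}$.

A round without a reset costs $\theta_{u-1}-\theta_u$, plus $2x_u$ if it is a miss. The round in which the tracker stops costs at most $b$. This proves the first assertion.

The variable $U_u=q_u-D_u$ is uniform on $[0,a)$, because $D_u$ does not depend on $\xi$. Round $u$ is a reset exactly when $U_{u-1}<D_u-D_{u-1}$. Hence
$$\mathbb E[\text{number of resets}]\le D_t/a.\tag{4}$$

Moreover, there are never more than $h$ resets, since $0\le q_u<H+a$. In each of the at most $h+1$ stretches without a reset, $\theta_u$ is nonincreasing and falls by at most $3H$. By (S2) it falls by at least $a$ at every miss, so a stretch contains at most $3h$ misses. Therefore, in rounds without a reset, the terms $\theta_{u-1}-\theta_u$ and the misses with $x_u\le2H$ cost $O(h^2H)$ in total.

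It remains to count the *large misses*, that is, the misses with $x_u>2H$ in rounds without a reset. In such a round $N_u(\theta_{u-1})\ge\theta_u\ge\alpha-H$ by (3). So, by (S2), the set $A_u$ contains every point that is larger than $N_u(\theta_{u-1})$ and at most $\alpha+H$. No walk can lose item $u$, as $x_u>H$, and no walk has a position above $\alpha+H$. Thus *every* walk up to time $u$ satisfies
$$\alpha+d_u-w_u\le N_u(\theta_{u-1})\le\theta_{u-1}-a\le\alpha+q_{u-1}-W_{u-1}-a .$$
Since $d_u\ge D_{u-1}$, it follows that
$$W_u-W_{u-1}\ge a-U_{u-1}.$$
The left-hand side does not depend on $\xi$, so this event has probability at most $(W_u-W_{u-1})/a$. Hence
$$\mathbb E[\text{number of large misses}]\le W_t/a.\tag{5}$$
By (4) and (5), the expected cost is at most $2b(D_t+W_t)/a+O(h^2H)$. Now apply (2). ■

Next we define the local forecaster $F_j$ with center $j\in[0,1)$. It uses the anchors
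$$\mathcal A_j=\{j+ia:\ i\in\mathbb Z,\ |i|\le\lceil r\rceil\}$$
and divides time into *epochs*. At the starting time $t_0$ of an epoch, it begins to simulate an independent tracker for each anchor. The epoch ends, and the next one starts, at the first time at which no anchor is alive. Note that the epochs depend only on the items.

Within an epoch, $F_j$ chooses among the trackers by the shrinking dartboard method of Geulen et al. (2010). Let $g_u(\alpha)$ be the *expected* cost of the tracker with anchor $\alpha$ in round $u$, which is a function of $x_1,\dots,x_u$. Let $\eta=1/(2\sqrt h)$, and put
$$v_t(\alpha)=\prod_{u=t_0+1}^t\Bigl(1-\frac{\eta\, g_u(\alpha)}{\beta}\Bigr)$$
if $\alpha$ is alive at time $t$, and $v_t(\alpha)=0$ otherwise.

At time $t_0$ the forecaster draws an anchor uniformly. After each round $t$ that does not end the epoch, it keeps the current anchor $\alpha$ with probability $v_t(\alpha)/v_{t-1}(\alpha)$. Otherwise it draws a new one with probabilities proportional to $v_t$. After every draw it takes over the state of the chosen tracker and then copies its actions. The cost of entering a new epoch is counted in the last round of the old one. The cost of the very first move is a constant, which we ignore.

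**Lemma 5** *The forecaster $F_j$ pays $O(b)$ in any round and stays within $O(b)$ of $j$. Its expected cost in any epoch, completed or not, is at most a number $\Gamma$ satisfying*
$$\frac{\Gamma}{H-a}\le 2r+O(r^{5/6}).$$
*Any sequence of decisions whose phase is within circular distance $b$ of $j$ at the start of a completed epoch loses more than $H-a$ during that epoch.*

**Proof** The first assertion follows from Lemma 4. In particular, a change of tracker costs $O(b)$.

Let $V_t=\sum_\alpha v_t(\alpha)$ and $f_t=1-V_t/V_{t-1}$. By induction, the anchor used in round $t$ has distribution $v_{t-1}/V_{t-1}$, and it is independent of the randomization of the trackers. Hence the expected cost of the copied tracker in round $t$ is at most $\beta f_t/\eta$, and a new draw is made with probability $f_t$.

If some anchor is alive at time $t$, then Lemma 4 and the inequality $-\ln(1-\eta y)\le(\eta+\eta^2)y$ for $y\in[0,1]$ give
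$$\sum_{u=t_0+1}^tf_u\le\ln\frac{V_{t_0}}{V_t}\le\ln|\mathcal A_j|+(\eta+\eta^2)\frac G\beta .$$
Multiply this by $\beta/\eta+O(b)$, and add $O(b)$ for the last round of the epoch. We find that we may take
$$\Gamma=(1+O(\eta))G+O\Bigl(\frac{b\ln(2r)}{\eta}\Bigr)=H\Bigl(2r+O\Bigl(h^2+\frac{r\ln(2r)}{\sqrt h}\Bigr)\Bigr).$$
The error term is $O(r^{4/5}\ln(2r))=O(r^{5/6})$, and $H/(H-a)=1+O(1/h)$. This proves the second assertion.

For the last one, add an integer to the phases so that $|z_{t_0}-j|\le b$. There is an anchor $\alpha$ with $0\le\alpha-z_{t_0}<a$. Let $d_u$ be the size lost since $t_0$, and let $w_u$ be $\alpha-z_{t_0}$ plus the space wasted since $t_0$. If the loss in the epoch were at most $H-a$, this would be a walk by Lemma 1. Then $\alpha$ would still be alive at the end of the epoch, which is impossible. ■

We are now ready for the main upper bound.

**Theorem 6** *For all $0<a\le b\le1$,*
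$$\rho([a,b])\le2r+O\bigl(r^{5/6}+\sqrt r\,\Lambda+\Lambda^2\bigr).$$
*Moreover, $\rho([a,b])=O\bigl(r\,\mu(\lceil1/b\rceil)\bigr)$.*

**Proof** Let $K=\lceil1/b\rceil$, so that $b/2\le1/K\le b$. Simulate $F_j$ for each of the $K$ centers $j\in\{0,1/K,\dots,(K-1)/K\}$. Let $c_t(j)$ be the expected cost of $F_j$ in round $t$. It is a function of $x_1,\dots,x_t$, and $c_t(j)=O(b)$.

We first exhibit a good off-line schedule of centers. Let $j_0=0$. Put $j_t=j_{t-1}$ if $z^*_{t-1}$ is within $1/K$ of $j_{t-1}$ on the circle. Otherwise let $j_t$ be a center nearest to $z_{t-1}^*$. Between consecutive changes of center, and also before the first one, the optimal phase travels a distance $\ell\ge1/(2K)$. The center then moves by at most $\ell+1/K\le3\ell$. So the schedule has movement cost at most $3L_n^*$, and it consists of at most $2KL_n^*+1$ runs on which it is constant.

Consider a run with center $j$. By Lemma 5, the optimum loses more than $H-a$ in every completed epoch of $F_j$ contained in the run. The run meets at most two other epochs. Therefore
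$$\sum_{t=1}^nc_t(j_t)\le\frac{\Gamma}{H-a}L_n^*+2\Gamma(2KL_n^*+1)\le\rho_0L_n^*+2\Gamma ,$$
where $\rho_0=2r+O(r^{5/6})$. Here we used that $K\Gamma=O(rH/b)=O(h)$.

Fix $\lambda>0$. Run a task system algorithm on the centers, with independent randomization and with the cost functions $c_t/\lambda$. The schedule above shows that
$$\mathrm{OPT}\le(\rho_0/\lambda+3)L_n^*+2\Gamma/\lambda .$$
Let $J_t$ be the point chosen after $c_t$ is seen. Our forecaster copies $F_{J_{t-1}}$ in round $t$. Then, if $J_t\ne J_{t-1}$, it takes over the state of $F_{J_t}$.

Such a change costs at most $\operatorname{dist}(J_{t-1},J_t)+O(b)$. Also, $c_t(J_{t-1})-c_t(J_t)$ is $O(b)$ when there is a change, and zero otherwise. Distinct centers are at least $b/2$ apart. Hence, up to an additive constant, the expected cost of the forecaster is at most
$$\lambda\,\mathbb E[\text{service cost}]+O(1)\,\mathbb E[\text{movement cost}].$$
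With the algorithm of (T3), or the trivial one if $K=1$, Lemma 2 gives
$$\rho([a,b])\le\bigl(\lambda+O(\Lambda^2)\bigr)\Bigl(\frac{\rho_0}\lambda+3\Bigr).$$
The choice $\lambda=\sqrt r\,\Lambda$ proves the first bound. For the second, take $\lambda=1$ and a $2\mu(K)$-competitive algorithm. ■

## 6. Lower Bounds

Let $2\le M\le B$ be integers. In the constructions of this section and the next we multiply all sizes by $B$. Thus the capacity is $B$ and the circle is $\mathbb R/B\mathbb Z$. We write $1^k$ for $k$ items of size 1.

We need a sequence that forces the forecaster into a known state. Let $\Pi$ consist of $1^{2B}$, followed by the groups
$$1^{j-1},\ 2,\ 1^{B-j-1}\qquad(j=1,\dots,B-1).$$
Starting from state $0$ or $B$ and closing exactly the full bins, one packs $\Pi$ without loss and ends in state 0.

**Lemma 7** *From any initial state, a sequence of decisions that loses less than 1 on $\Pi$ ends in state 0.*

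**Proof** No item is lost, so a bin is closed during the first $2B$ rounds. From then on the state is an integer, and so there is no further loss. Let $j\in\{0,\dots,B-1\}$ be the state after these $2B$ rounds. Each group has total size $B$, so the state is $j$ after every group. If $j\ne0$, the item of size 2 in group $j$ arrives in state 1, and either decision costs at least 1. ■

The next theorem turns Example 1 into a lower bound. The expensive event is made so rare that no precaution against it is worthwhile.

**Theorem 8** *If $\mathcal X$ contains $1/B$, $2/B$ and $M/B$, then*
$$\rho(\mathcal X)\ge2M-1\qquad\text{and}\qquad\rho_{\rm vis}(\mathcal X)\ge\min\{2M,B\}-1 .$$

**Proof** The input consists of $k$ blocks. Each block is independently *exceptional* with probability $\varepsilon=1/(2B)$, and *normal* otherwise. Every block begins with $\Pi,1^{B-M+1}$. A normal block continues with $1^{M-1}$. An exceptional block continues with
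$$M,\ M,\ 1^{B-M},\ \underbrace{\Pi,\dots,\Pi}_{B\text{ times}} .$$

An off-line packing passes through a normal block without loss. In an exceptional block it keeps its full bin open after the first $\Pi$ and loses one unit item. The rest of the block then fills its bins exactly. In both cases it ends in state 0. So its expected loss is $\varepsilon$ per block.

Now fix a block, and condition on the earlier blocks and on the randomization of the forecaster. Consider the loss incurred in this block before its type is revealed, including the decision that precedes the first item on which the two types differ. If this loss is less than 1, then by Lemma 7 the forecaster is in state $M-1$ and has kept the bin open. In an exceptional block it then loses the first item of size $M$, and pays at least $M-1$ in the next round. Its expected loss in the block is therefore at least
$$\min\{1,\varepsilon(2M-1)\}=\varepsilon(2M-1).$$
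Letting $k\to\infty$ proves the first bound.

Suppose next that the items are visible. Again, the forecaster either loses at least 1 on the common beginning of the block or ends it in state $M-1$. Consider the second case, in an exceptional block. After the first item of size $M$, the off-line packing is in state 0, and its phase does not change again in the block. The forecaster has either paid $M$ and is in state $M-1$, or paid $M-1$ and is in state $B-M$.

By Lemma 7, it subsequently either loses at least $B$ or reaches the phase of the off-line packing. By Lemma 1, the latter costs at least $\min\{M-1,B-M+1\}$ in the first situation and $\min\{M,B-M\}$ in the second. In every case the total is at least $\min\{2M,B\}-1$, and we conclude as before. ■

The term $\Lambda^2$ in Theorem 6 cannot simply be dropped, because two item sizes suffice to simulate any task system on the cycle. The conversion of accumulated costs into requests used below is a standard device for task systems.

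**Theorem 9** *If $\mathcal X$ contains $1/B$ and $2/B$, then*
$$\rho(\mathcal X)\ge\frac{\mu(B)}{12}\qquad\text{and}\qquad\rho_{\rm det}(\mathcal X)\ge\frac{2B-1}{12}.$$

**Proof** With sizes 1 and 2, all phases are integers. We regard them as points of the cycle $\mathbb Z/B\mathbb Z$. A *request* at $j$ consists of at least $2B$ unit items, ending when the total size of all items so far is congruent to $j-1$, followed by one item of size 2.

By Lemma 1, a forecaster that begins this request in phase $j$ loses at least 1 during it. On the other hand, an off-line packing can reach any phase during the unit items, at a cost equal to the circular distance $y$. To move right it loses $y$ items when its bin is full, and to move left it closes a bin with free space $y$. If the phase reached is not $j$, it has no other loss in the request.

Given a forecaster, we construct a task system algorithm on the cycle. When $c_t$ arrives, let
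$$n_t(j)=\Bigl\lfloor\sum_{u\le t}c_u(j)\Bigr\rfloor-\Bigl\lfloor\sum_{u<t}c_u(j)\Bigr\rfloor .$$
Feed the forecaster a *batch* of passes $i=1,\dots,\max_j n_t(j)$, where pass $i$ requests every $j$ with $n_t(j)\ge i$. Among the phases that the forecaster occupies in this batch, including the initial one, let $J_t$ minimize $n_t$. Serve $c_t$ at $J_t$.

The movement cost is at most the total loss $\widehat L$ of the forecaster. Each of the first $n_t(J_t)$ passes requests every phase occupied in the batch, so the forecaster loses at least 1 in each of them. Since $c_t(J_t)<n_t(J_t)+1$, the service cost for a batch with positive loss is at most twice that loss. On a maximal run of batches without loss, $J_t$ is constant and $n_t(J_t)=0$, so the total service cost is less than 1. There are at most $\widehat L+1$ such runs. The total cost of the algorithm is thus at most $4\widehat L+1$.

Conversely, take an optimal schedule $(j_t)$, with service cost $S$ and movement cost $Y$. An off-line packing can meet each request of batch $t$ in phase $j_t$, or in a neighboring phase if $j_t$ itself is requested. The schedule has at most $Y+1$ constant runs, so $\sum_tn_t(j_t)\le S+Y+1$. Hence
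$$L^*\le Y+2(S+Y+1)\le3\,\mathrm{OPT}+2 .$$
So a $c$-competitive forecaster yields a $12c$-competitive algorithm, which is deterministic if the forecaster is. The theorem follows from the definition of $\mu$ and from (T1). ■

To apply these bounds to an interval $[a,b]$ with $r\ge3$, take
$$B=\lceil1/a\rceil-1,\qquad M=\lfloor bB\rfloor.\tag{6}$$
Then $1/B>a$, $B\ge1/a-1$ and $M>r-2$. In particular, $2\le M\le B$ and $\lceil1/b\rceil\le B$. Theorems 3, 6, 8 and 9 and (T2) now give the following.

**Corollary 10** *Let $r=b/a\ge3$, and let $B$ be as in (6).*

*(i) We have*
$$2r-5\le\rho([a,b])\le2r+O\bigl(r^{5/6}+\sqrt r\,\Lambda+\Lambda^2\bigr).$$
*In particular, $\rho([a,b])=(2+o(1))b/a$ as $r/\Lambda^2\to\infty$.*

*(ii) We have $\rho([a,b])=\Omega(\mu(B))=\Omega(\ln(1/a))$ and $\rho([a,b])=O(r\mu(B))$. In particular, $\rho([a,b])$ has the order of $\mu(B)$ when $r$ is bounded.*

*(iii) We have $\rho_{\rm det}([a,b])=\Theta(1/a)$.*

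*Likewise, for every integer $B\ge2$, the set $\{1/B,2/B\}$ has randomized ratio $\Theta(\mu(B))$ and deterministic ratio $\Theta(B)$.*

We close the section by determining what is gained from seeing the item before the decision.

**Theorem 11** *With visible items in $[a,1]$, Next Fit has loss at most $\max\{1/a-1,\,3\}\,L_n^*$. Consequently,*
$$\rho_{\rm vis}([a,b])=(1+o(1))\frac{\min\{2b,1\}}a\qquad\text{as }\ r/\Lambda^2\to\infty,$$
*and $\rho_{\rm vis}(\{1/B,2/B,\dots,1\})=B-1$ for every $B\ge4$.*

**Proof** Here the capacity is 1. The phase of Next Fit satisfies $\theta_t=N_t(\theta_{t-1})$, and its loss is $-\theta_n$. Let $k_t$ be the sum of $\lceil2x_u\rceil$ over the items $u\le t$ lost by the optimum. We claim that $z_t^*-k_t\le\theta_t$.

If the optimum packs item $t$, the induction step is Lemma 1. If it loses the item in state $s<x_t$, put $y=z_{t-1}^*-k_{t-1}\le\theta_{t-1}$. Since $y-s\equiv X_{t-1}$, we have $y-s\notin A_t$. Hence
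$$z_t^*-k_t=y+x_t-\lceil2x_t\rceil\le y-s\le N_t(\theta_{t-1}),$$
which proves the claim.

Thus $-\theta_n$ is at most the space wasted by the optimum plus the sum of $\lceil2x\rceil-x$ over its lost items $x$. This quantity is at most $(1/a-1)x$ for $x\le1/2$, and at most $3x$ for $x>1/2$. The remaining statements follow from Theorems 6 and 8. ■

## 7. Constant-threshold Experts

A constant-threshold expert does not see the future, and it might seem a much weaker opponent than the off-line optimum. However, a threshold chosen in hindsight can store the types of all the blocks in its binary expansion. Bisection arguments of this kind are familiar from mistake bounds for threshold functions, see Littlestone (1988), and nested intervals of thresholds also underlie Theorem 5 of György et al. (2010). Combined with Lemma 7, they yield a bound for every forecaster.

**Theorem 12** *If $b\ge3a$, then*
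$$\rho_{\rm thr}([a,b])\ge\frac{\min\{2b,1\}}a-4 .$$
*In particular, if $b\le1/2$ and $r/\Lambda^2\to\infty$, then both $\rho_{\rm thr}([a,b])$ and $\rho([a,b])$ equal $(2+o(1))b/a$.*

**Proof** Take $B$ and $M$ as in (6), and choose $\kappa\in(0,1/2]$ with $(1-\kappa)/B\ge a$. After scaling by $B$, all sizes in $[1-\kappa,M]$ are allowed.

We again use $k$ blocks, each independently exceptional with probability $\varepsilon=1/(2B)$. We also maintain an interval $(l,l']$ of thresholds, initially $(1-\kappa,1]$. Let $u$ be its midpoint. The next block begins with
$$\Pi,\ 1^{B-2},\ 2-u .$$
A normal block continues with the single item $u$, and the interval becomes $(l,u]$. An exceptional block continues with $M,1^{B-M}$ and $B$ copies of $\Pi$, and the interval becomes $(u,l']$.

Let $p$ belong to the final interval. In an integer state, expert $p$ closes exactly when its bin is full. It therefore completes the beginning of each block in state $u$, without loss. In a normal block $p\le u$, so it keeps the bin open and fills it. In an exceptional block $p>u$, so it closes, wastes $u<1$, and packs the rest of the block without loss. Its expected loss is at most $\varepsilon$ per block.

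The type of a block is independent of everything that precedes it, including $u$. Condition on the earlier blocks and on the randomization of the forecaster. Suppose that it loses less than $1/2$ in the block before the type is revealed. By Lemma 7 and since $u>1/2$, it is then in state $u$ and has kept the bin open.

In an exceptional block it now loses the item $M$. It remains in state $u$, while the expert is in state $B-M$. The circular distance between their phases is at least $\min\{M,B-M-1\}$. By Lemmas 7 and 1, in the rest of the block the forecaster loses either at least $B$ or at least this distance. Its loss in the block is thus at least $\min\{2M,B-1\}$.

Since $\varepsilon B=1/2$, the expected loss of the forecaster is in all cases at least $\varepsilon\min\{2M,B-1\}$ per block. Letting $k\to\infty$ gives $\rho_{\rm thr}\ge\min\{2M,B-1\}$, which implies the stated bound. The last assertion follows from Theorem 6. ■

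**Remark 13** *Take $B=4$, $M=2$ and $\kappa=1/5$ in this construction. The blocks have bounded length, and the expected regret is at least $2\varepsilon$ per block. Padding the input with unit items costs the expert nothing. Hence every forecaster has worst-case expected regret $\Omega(n)$ with respect to the constant-threshold experts, even if all items lie in $[1/5,1/2]$. For unrestricted sizes, Theorem 12 shows that no constant multiple of the loss of the best threshold can be guaranteed.*

## 8. Conclusions

We have shown that on-line sequential bin packing admits competitive algorithms against the off-line optimum as soon as the item sizes are bounded away from zero. For sizes in $[a,b]$ with $b\ge3a$, the deterministic ratio is of order $1/a$. The randomized ratio is asymptotic to $2b/a$ when $b/a$ is large compared with $\ln^2(2/b)$, and it has the order of the task system ratio of the cycle when $b/a$ is bounded. In the first of these ranges, and for $b\le1/2$, the leading term is unchanged if the current item is visible or if the benchmark is the best constant threshold.

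Several points are not settled here. If $b/a$ is unbounded but $O(\ln^2(2/b))$, our randomized bounds may differ by a factor of $O(\ln(1/a))$. We have not determined the leading constant of the deterministic ratio. For $b>1/2$, the ratio against constant-threshold experts is only located between $(1+o(1))/a$ and $(2+o(1))b/a$. Finally, we have not tried to bound the running time of the randomized forecaster.
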